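# Inverse Shortest Paths with Overlapping Commodities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *multicommodity inverse shortest path* (ISP) problem, each of $k$ commodities prescribes a set of paths in a digraph $(V,E)$. The task is to find positive integer edge costs, of minimum $\ell_\infty$ norm $O^*$, under which these are exactly the commodity's shortest paths. Ahmadian, Bhaskar, Sanità and Swamy gave an additive 1-approximation for *node-disjoint* commodities and showed that ratios below $3/2$ are NP-hard to achieve. We extend their guarantee to overlapping commodities, and show that overlap raises the hardness to a nearly linear factor.

Suppose that $\kappa$ nodes are shared between commodities, and that every commodity containing a shared node prescribes a single path. We compute in polynomial time a solution of norm at most $(1+\lceil 5\kappa^{2/3}\rceil)O^*+1$. The case $\kappa=0$ is the theorem of Ahmadian et al. With one path per commodity, this improves the ratio $O(|V|)$ of Ben-Ameur and Gourdin and of Bley to $O(|V|^{2/3})$; we also prove that this case is NP-hard to approximate within $|V|^{1/10-\epsilon}$. For arbitrary path sets, we obtain an additive 1-approximation whenever a parameter called the *overlap rank* is bounded. Without such restrictions, it is NP-hard to distinguish $O^*\le 2$ from $O^*>|V|^{1-\epsilon}$, even for three commodities in a sparse acyclic graph. For any fixed number of commodities, NP-hardness does not extend to a gap of $|V|^{1+\epsilon}$ unless NP = coNP.

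**Keywords and phrases** Inverse optimization, Shortest paths, Approximation algorithms, Hardness of approximation, Geometry of numbers

## 1 Introduction

A network operator has planned the routes for several streams of traffic and must now install them. The routers forward along shortest paths, so the only available controls are the link weights, which have to be small positive integers. The weights must make all planned routes of a stream tie, and make every other route longer. In a typical plan, many streams cross at the same routers, so the weights chosen for one stream constrain the others.

Minimizing the largest weight is the *multicommodity inverse shortest path* (ISP) problem. Ahmadian, Bhaskar, Sanità and Swamy [1] settled the case in which the streams never meet. For node-disjoint commodities they find a solution of norm at most $O^*+1$, where $O^*$ is the optimum, and they prove that a $(\frac32-\epsilon)$-approximation is NP-hard. Much less is known when the streams do meet. With one path per commodity there is an $O(|V|)$-approximation [2, 4], and to our knowledge $\frac32$ has remained the best hardness factor even for unrestricted instances.

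**Our contributions and results.** We give algorithms and lower bounds for overlapping commodities; see Table 1.

**Table 1** Guarantees for multicommodity ISP. Here $\kappa$ counts the nodes used by two or more commodities, $\epsilon>0$ is any constant, and "hard" means NP-hard.

| Instances | Previous work | Our results |
|---|---|---|
| Commodities that share a node have one path each | $O^*+1$ if $\kappa=0$ [1] | $(1+\lceil5\kappa^{2/3}\rceil)O^*+1$ |
| One path per commodity | ratio $O(\lvert V\rvert)$ [2, 4]; $\frac98-\epsilon$ hard [4] | ratio $O(\lvert V\rvert^{2/3})$, and $O(\lvert V\rvert^{1/2})$ if acyclic; $\lvert V\rvert^{1/10-\epsilon}$ hard |
| Bounded overlap rank | $O^*+1$ if node-disjoint [1] | $O^*+1$ |
| Two commodities | $O^*+1$ if node-disjoint [1] | $2O^*+2$ |
| Unrestricted | $\frac32-\epsilon$ hard [1] | $\lvert V\rvert^{1-\epsilon}$ hard, already for three commodities |

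- Our main algorithm (Theorem 4) applies when every commodity that meets another has a single path. It contains the node-disjoint guarantee of [1] as a special case, and gives a sublinear ratio for the problem studied in [2, 4]. A shift by node potentials makes one forest of edges integral without affecting any comparison between paths. We then arrange enough of the remaining edges into a few groups, each of which meets every relevant path in an interval.

- The additive guarantee of [1] holds for arbitrary path sets when the *overlap rank*, defined in Section 2, is bounded (Theorem 3). Node-disjoint instances have rank 0, so the additive term cannot be removed unless P = NP.

- With three commodities, it is NP-hard to find weights of size at most $|V|^{1-\epsilon}$ even when the weights 1 and 2 suffice (Theorem 7). Two commodities admit a constant ratio (Theorem 12), and the exponent cannot exceed 1 for any fixed number of commodities unless NP = coNP (Theorem 13). Polynomial hardness persists with one path per commodity (Theorem 8), so some power of $\kappa$ is necessary in our main algorithm unless P = NP.

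**Related work.** Ben-Ameur and Gourdin [2] and Bley [4] study the single-path problem, and their ratio is also bounded in terms of the number of edges of the longest prescribed path. Ley and Merkert [13] consider integral inverse problems with an $\ell_1$ modification objective. Bernstein, Bodwin and Wein [3], Wang and Wein [21], and Lin [14] ask how large weights may have to be in the worst case. The last two papers find a transition between two and three distance functions, and exploit the fact that three cyclic differences sum to zero. Lin also uses ties to equate such differences. Our three-commodity gadget rests on the same identity.

Rounding node potentials is the approach of [1], and rounding prefix sums along paths and trees is standard [11]. Greedy covers of shortest-path systems appear in work on discrepancy [6]. We also use the observation that among three paths through two nodes, two visit them in the same order. It underlies the exponent $2/3$ in Bodwin's directed distance preservers [5]. The use of convex position to exclude shortcuts in Section 4.3 comes from lower bounds for preservers [7].

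Section 4.1 uses the moment method introduced for polynomial hardness of the closest vector problem [15]; see also [10]. Song proved that the nearest codeword problem at block length $n$ is NP-hard to approximate within $n^{1-\epsilon}$; see Gao's account [8]. Our Lemma 9 is a version of that result, and we do not claim its gap as new. We prove it in full because we need nearly linearly many nonzero coefficients and a choice of several characteristics. The proof uses the encoding of Parvaresh and Vardy [16], in the manner of Guruswami, Umans and Vadhan [9].

## 2 Problem definitions, notation, and preliminaries

Paths are simple and directed. We write $P[u,v]$ for the part of $P$ from $u$ to $v$, and $c(P)$ for the cost of $P$. Floors and ceilings of vectors are taken coordinatewise. For a *potential* $y\in\mathbb R^V$ and an edge $e=(u,v)$, let $\Delta y(e)=y_v-y_u$. Adding $\Delta y$ to a cost vector does not change the cost difference between two paths with the same ends.

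**Multicommodity ISP.** The input is a digraph $D=(V,E)$ and, for $i=1,\dots,k$, a set $\mathcal S_i$ of *prescribed* $s_i\rightsquigarrow t_i$ paths. A *solution* is a vector $c\in\mathbb Z_{\ge1}^E$ under which the shortest $s_i\rightsquigarrow t_i$ paths are exactly those in $\mathcal S_i$, for every $i$. Its *norm* is $\|c\|_\infty$. The minimum norm is $O^*$, with $O^*=\infty$ if there is no solution.

Let $G^i=(V^i,E^i)$ be the union of the paths in $\mathcal S_i$. Feasibility requires that $G^i$ be acyclic and that $\mathcal S_i$ contain all its $s_i\rightsquigarrow t_i$ paths. Both conditions can be checked in polynomial time [1, Section 3], and we assume them. All our results hold both in the *explicit* model, where $\mathcal S_i$ is listed, and in the *implicit* model, where only $E^i$ is given.

**A relaxation.** Let $b^i_e=1$ if $e\notin E^i$ and the head of $e$ is in $V^i$, and let $b^i_e=0$ otherwise. Let $\mathcal L(B)$ be the set of $c\in[1,B]^E$ for which there are $y^1,\dots,y^k\in\mathbb R^V$ with

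$$c_e=\Delta y^i(e)\quad(e\in E^i),\qquad c_e\ge\Delta y^i(e)+b^i_e\quad(e\in E).\tag{1}$$

▶ **Lemma 1.** *(i) Every solution of norm at most $B$ lies in $\mathcal L(B)$. (ii) If $c\in\mathcal L(B)$ and $u,v\in V^i$, then every $u\rightsquigarrow v$ path in $G^i$ costs $y^i_v-y^i_u$, and every other $u\rightsquigarrow v$ path costs at least $y^i_v-y^i_u+1$.*

**Proof.** (i) Let $y^i$ be the distance from $s_i$, and give all unreachable nodes one common larger value. An edge $e$ with head in $V^i$ and $c_e=\Delta y^i(e)$ lies on a shortest $s_i\rightsquigarrow t_i$ path, so it is in $E^i$. Integrality now gives (1).

(ii) Sum (1) along the path. If the path is not contained in $G^i$, its last edge outside $E^i$ has $b^i_e=1$. ◀

Thus integer points of $\mathcal L(B)$ are solutions, and clearing the denominators of a rational point gives a solution. Linear programming therefore decides feasibility, and bounds a finite $O^*$ by a number of polynomial bit length. Our algorithms assume feasibility. We write $B^*$ for the least integer with $\mathcal L(B^*)\neq\emptyset$, so $B^*\le O^*$.

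**Measures of overlap.** A node is *shared* if it lies in at least two of the sets $V^i$. Let $\kappa$ be the number of shared nodes, and let $H=\bigcup_iG^i$. Let $\mathcal T\subseteq\mathbb R^{E(H)}$ be the space of vectors that have the form $\Delta y^i$ on each $E^i$. Let $\mathcal T_0\subseteq\mathcal T$ consist of those that have the form $\Delta y$ on all of $E(H)$. The *overlap rank* is
$$r=\dim\mathcal T-\dim\mathcal T_0.$$

The tuples $(y^i)\in\prod_i\mathbb R^{V^i}$ whose differences agree on common edges map onto $\mathcal T$. Among them, the restrictions of a single potential form a subspace of dimension $|V(H)|$ that maps onto $\mathcal T_0$. Hence $r\le\sum_i|V^i|-|V(H)|\le(k-1)\kappa$. Also $r\le|E|$. The rank is 0 for node-disjoint commodities, and whenever $H$ is a forest in the undirected sense.

## 3 Multicommodity ISP with overlapping subgraphs

### 3.1 An additive 1-approximation for bounded overlap rank

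Fix a spanning forest $F$ of $H$, ignoring directions. Each $x\in\mathcal T$ is uniquely the sum of a vector in $\mathcal T_0$ and a vector $x^F\in\mathcal T$ that vanishes on $F$. If $x$ is integral, then so is $x^F$.

The integer vectors of $\mathcal T$ that vanish on $F$ form a lattice of rank $r$, and we can compute a basis in polynomial time [19]. For $c\in\mathcal L(B)$, let $\phi(c)\in\mathbb R^r$ be the coordinates of $(c|_{E(H)})^F$ in this basis. Define the polytope $K_B=\phi(\mathcal L(B))$.

▶ **Lemma 2.** *Let $B$ and $\gamma$ be positive integers. If $O^*\le B$, then $K_B$ contains an integer point. Given $c\in\mathcal L(B)$ with $\gamma\phi(c)\in\mathbb Z^r$, we can compute a solution of norm at most $\gamma B+1$ in polynomial time.*

**Proof.** The first statement follows from Lemma 1(i). For the second, on $E(H)$ we can write $\gamma c=z+\Delta\psi$ with $z$ integral. Extend $\psi$ to $V$ by zeros, and put $\pi=\lceil\psi\rceil-\psi\in[0,1)^V$ and $c'=\gamma c+\Delta\pi$. Then $c'$ is integral on $E(H)$, and $0<c'_e<\gamma B+1$ for every edge.

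By Lemma 1(ii), the prescribed paths are exactly the shortest paths of their commodities under $c'$. Rounding up changes no prescribed path and makes no other path cheaper. So $\lceil c'\rceil$ is a solution. ◀

▶ **Theorem 3.** *For every fixed $r$, multicommodity ISP with overlap rank at most $r$ has a polynomial-time additive 1-approximation.*

**Proof.** Finding $c\in\mathcal L(B)$ with $\phi(c)$ integral is a mixed-integer program with at most $r$ integer variables. It is solvable in polynomial time for fixed $r$ [12]. Find the least feasible integer $B$ by binary search, and apply Lemma 2 with $\gamma=1$. ◀

### 3.2 A sublinear approximation for overlapping paths

▶ **Theorem 4.** *Suppose that every commodity containing a shared node has exactly one prescribed path. In polynomial time we can compute a solution of norm at most*
$$\big(1+\lceil5\kappa^{2/3}\rceil\big)\,O^*+1.$$
*If $D$ is also acyclic, we can achieve $(1+\lceil2\sqrt\kappa\,\rceil)O^*+1$.*

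Theorem 3 covers $\kappa=0$, so assume $\kappa\ge1$. Put $t=\kappa^{1/3}$ and $\lambda=1+\lceil5t^2\rceil$, and compute $c^*\in\mathcal L(B^*)$. Call a commodity *isolated* if it has no shared node, and let $\mathcal P$ consist of the paths of the other commodities.

A path $Q$ is *consistent* if $Q[u,v]=P[u,v]$ whenever $u$ precedes $v$ both on $Q$ and on a path $P\in\mathcal P$. By Lemma 1(ii), every subpath of a member of $\mathcal P$ is a unique shortest path under $c^*$, and is therefore consistent.

**Classes.** While some $P\in\mathcal P$ contains at least $t^2$ shared nodes that are not yet in a class, make all these nodes a new *class* $Z_i$, and set $P_i=P$. There are at most $t$ classes. An edge is *primary* if it is an edge of some $P_i$ entering $Z_i$, or if it lies on a member of $\mathcal P$ and enters an unshared node.

▶ **Claim 5.** *The primary edges form a forest in the undirected sense.*

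**Proof.** At most one primary edge enters each node, so any cycle of primary edges is directed. A cycle without shared nodes would lie on one member of $\mathcal P$, which is impossible. Otherwise, let $Z_i$ be the earliest class that meets the cycle, and walk backwards from a node of $Z_i$.

Every shared node of $P_i$ belongs to one of $Z_1,\dots,Z_i$. So each node of $P_i$ on the cycle is either unshared or in $Z_i$, and its entering primary edge lies on $P_i$. The entire cycle then lies on $P_i$, a contradiction. ◀

**Groups.** For a consistent path $Q$, let $Z_i(Q)$ be the set of nodes of $Z_i$ that $Q$ enters by a non-primary edge. Then

$$Q\text{ and }P_i\text{ visit }Z_i(Q)\text{ in opposite orders.}\tag{2}$$

Indeed, if $u$ preceded $v\in Z_i(Q)$ on both paths, then $Q[u,v]=P_i[u,v]$ would end with a primary edge.

While there are $i$ and $P\in\mathcal P$ such that $Z_i(P)$ has at least $t$ nodes not yet in a group, make these nodes a new *group* $Y$, and set $P_Y=P$. There are at most $t^2$ groups. The *secondary* edges of $Y$ are the edges of $P_Y$ with head in $Y$, listed in their order on $P_Y$. An edge is *residual* if it is neither primary nor secondary.

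▶ **Claim 6.** *For every group $Y$, the secondary edges of $Y$ on a consistent path are consecutive in the list of $Y$. Every $P\in\mathcal P$ has at most $3t^2$ residual edges.*

**Proof.** Let $Y\subseteq Z_i$, and let $Q$ be consistent. The non-primary edges of $Q$ with head in $Y$ are those entering $Y\cap Z_i(Q)$. Suppose this set is nonempty, and let $u$ and $v$ be its first and last nodes on $Q$.

If $u\ne v$, applying (2) to both $Q$ and $P_Y$ shows that $u$ precedes $v$ on $P_Y$. Hence $Q[u,v]=P_Y[u,v]$, which is also true if $u=v$. The secondary edges of $Y$ on $Q$ are therefore those on $P_Y[u,v]$, possibly together with the one entering $u$. These are consecutive. Moreover, only the edge entering $u$ can be a residual edge of $Q$ with head in $Y$.

Now let $P\in\mathcal P$. The heads of its residual edges are shared. Fewer than $t^2$ of them lie outside all classes. In each class, fewer than $t$ lie outside all groups. Each group contains at most one. The total is at most $t^2+t\cdot t+t^2$. ◀

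**Rounding.** By Claim 5 and (1), there is one potential $\psi$ with $\lambda c^*=\Delta\psi$ on all primary edges and all edges of isolated commodities. Put
$$c'=\lambda c^*+\Delta(\lceil\psi\rceil-\psi).$$
This vector is integral on those edges. For each group, with secondary edges $e_1,e_2,\dots$, set
$$\tilde c_{e_j}=\Big\lfloor\sum_{l\le j}c'_{e_l}\Big\rfloor-\Big\lfloor\sum_{l<j}c'_{e_l}\Big\rfloor.$$
Set $\tilde c_e=\lceil c'_e\rceil$ on all other edges.

**Proof of Theorem 4.** We have $\lambda-1<c'_e<\lambda B^*+1$ and $\lfloor c'_e\rfloor\le\tilde c_e\le\lceil c'_e\rceil$. Hence $1\le\tilde c_e\le\lambda O^*+1$.

Let $\eta=\tilde c-c'$. It is zero on primary edges and lies in $[0,1)$ on residual edges. Its sum over consecutive secondary edges of one group lies in $(-1,1)$. Claim 6 gives

$$\eta(Q)\ge-t^2\ \text{ for consistent }Q,\qquad \eta(P[u,v])\le4t^2\ \text{ for }P\in\mathcal P.\tag{3}$$

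We show that every $\tilde c$-shortest path is consistent. Otherwise, take an inconsistent one, $Q$, with the fewest edges. Its proper subpaths are consistent. So its ends $u,v$ occur in this order on some $P\in\mathcal P$ with $P[u,v]\ne Q$. Applying (3) to $Q$ without its last edge gives $\eta(Q)>-t^2-1$. Lemma 1(ii) gives $c'(Q)\ge c'(P[u,v])+\lambda$. Therefore
$$\tilde c(Q)-\tilde c(P[u,v])>\lambda-5t^2-1\ge0,$$
a contradiction. In particular, every $P\in\mathcal P$ is a unique shortest path.

For an isolated commodity, $\tilde c=c'$ on its edges, so its prescribed paths still tie. If another of its terminal-to-terminal paths were shortest, that path would be consistent. By (3) and Lemma 1(ii), it would then cost at least $\lambda-t^2>0$ more than a prescribed path. Thus $\tilde c$ is a solution.

If $D$ is acyclic, form classes with threshold $\sqrt\kappa$, form no groups, and take $\lambda=1+\lceil2\sqrt\kappa\,\rceil$. By (2), $|Z_i(P)|\le1$, so every $P\in\mathcal P$ has at most $2\sqrt\kappa$ residual edges. Now $\tilde c=\lceil c'\rceil$. No path becomes cheaper, each $P\in\mathcal P$ gains less than $\lambda$, and the prescribed paths of isolated commodities are unchanged. ◀

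## 4 Hardness of approximation

▶ **Theorem 7.** *For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish $O^*\le2$ from $O^*>|V|^{1-\epsilon}$. This holds for three commodities in an acyclic digraph with $|E|\le2|V|$.*

▶ **Theorem 8.** *For every fixed $\epsilon\in(0,\frac1{10})$, multicommodity ISP with one path per commodity is NP-hard to approximate within $|V|^{1/10-\epsilon}$.*

Since feasibility is decidable in polynomial time, both theorems remain true for instances promised to be feasible.

We reduce from positive 1-in-3-SAT, which is NP-complete [18]. An instance $\Phi$ asks for $\xi\in\{0,1\}^N$ satisfying clauses of the form $\xi_i+\xi_{i'}+\xi_{i''}=1$. Fix an integer $d\ge6$, and set
$$p_0=(8dN)^d,\qquad R=p_0^{d-1}/2.$$
Hidden constants may depend on $d$, and we assume that $N$ is sufficiently large.

### 4.1 Sparse solutions of linear systems

Let $|x|$ denote the number of nonzero entries of $x$.

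▶ **Lemma 9.** *Given $\Phi$ and a prime $p\in[p_0,2^dp_0]$, we can construct in polynomial time $O(p^{d+2})$ linear equations over $\mathbb F_p$, each involving at most $2p$ unknowns, with a distinguished block $x$ of unknowns, such that:*

*(a) if $\Phi$ is satisfiable, there is a solution in which $x$ is a 0/1 vector with $|x|\le p^2$;*

*(b) otherwise, every solution has $|x|>R$.*

**Proof.** Construct an extension field $\mathbb F=\mathbb F_p(\omega)$ of degree $N$. This takes deterministic time polynomial in $p$ and $N$ [20]. Put $h=\lfloor p/(4dN)\rfloor$ and $L=h^d$. Then $L\ge(p/(8dN))^d\ge2R$. For $\alpha\in\{0,\dots,2h-2\}^d$, let $\sigma(\alpha)=\sum_l\alpha_lh^{l-1}\le2L-2$.

For each pair $\tau=(i,j)\in\{0,\dots,N\}^2$, we have the following unknowns:

- distinguished unknowns $x_\tau(a,w)$, for $a\in\mathbb F_p$ and $w\in\mathbb F_p^d$;
- the coefficients of a polynomial $M_{\tau,\alpha}\in\mathbb F_p[X]$ of degree at most $p/2$, for each $\alpha$;
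- elements $\mu_\tau(s)\in\mathbb F$ for $0\le s\le2L-2$, each represented by $N$ coordinates.

Write $w^\alpha=\prod_lw_l^{\alpha_l}$, with $0^0=1$. For all indices in range, and all clauses $\{i,i',i''\}$ in the last equation, impose

$$M_{\tau,\alpha}(a)=\sum_wx_\tau(a,w)\,w^\alpha,\qquad M_{\tau,\alpha}(\omega)=\mu_\tau(\sigma(\alpha)),\tag{4}$$
$$\mu_\tau(ps)=\mu_\tau(s)^p,\qquad\mu_{i0}(s+1)=\sum_{j=1}^N\omega^{j-1}\mu_{ij}(s),\tag{5}$$
$$\mu_{00}(0)=1,\qquad\mu_{i0}=\mu_{0i}=\mu_{ii},\qquad\mu_{0i}+\mu_{0i'}+\mu_{0i''}=\mu_{00}.\tag{6}$$

These equations are linear over $\mathbb F_p$, since the $p$-th power map is.

Only the sum in (4) has too many terms. We evaluate it one coordinate of $w$ at a time. After $l$ steps, the partial sums are indexed by $(\tau,a,\alpha_1,\dots,\alpha_l,w_{l+1},\dots,w_d)$, and we introduce an unknown for each. This uses $O(N^2p^{d+1})$ equations with at most $p+1$ unknowns each. The remaining constraints give $O(N^4p^d)$ equations over $\mathbb F_p$, each with at most $2p$ unknowns. Since $N^4\le p$, the size bound follows.

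(a) Let $\xi$ satisfy $\Phi$, and put $\xi_0=1$ and $\theta=\sum_{j=1}^N\xi_j\omega^{j-1}$. For $l=1,\dots,d$, choose $f_l\in\mathbb F_p[X]$ of degree less than $N$ with $f_l(\omega)=\theta^{h^{l-1}}$. Set
$$x_{ij}\big(a,(f_1(a),\dots,f_d(a))\big)=\xi_i\xi_j,\qquad M_{ij,\alpha}=\xi_i\xi_j\prod_lf_l^{\alpha_l},\qquad\mu_{ij}(s)=\xi_i\xi_j\theta^s,$$
and let all other entries of $x$ be zero. The degrees are at most $2dhN\le p/2$, equations (4)–(6) hold, and $|x|\le(N+1)^2p\le p^2$.

(b) Suppose that a solution has $|x|\le L/2$. We construct a satisfying assignment.

Consider the $L\times L$ matrix $H_\tau(X)=(M_{\tau,\alpha+\alpha'})$, indexed by $\alpha,\alpha'\in\{0,\dots,h-1\}^d$. Let $\rho_\tau$ be its rank over $\mathbb F_p(X)$. By (4), $H_\tau(a)$ has rank at most $n_a=|x_\tau(a,\cdot)|$.

A nonzero minor of order $\rho_\tau$ has degree at most $\rho_\tau p/2$. It vanishes at $a$ to order at least $\rho_\tau-n_a$, because invertible constant row operations make that many rows divisible by $X-a$. Summing over $a$ gives $p\rho_\tau-|x_\tau|\le\rho_\tau p/2$. Hence
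$$\rho:=\sum_\tau\rho_\tau\le2|x|/p\le L/p.$$

By (4), $H_\tau(\omega)$ is the Hankel matrix $(\mu_\tau(s+s'))_{0\le s,s'<L}$. Stacking these matrices gives a matrix of rank at most $\rho$, so its first $\rho+1$ columns are dependent. For a polynomial $g=\sum_sg_sT^s$ over the algebraic closure $\overline{\mathbb F}$, write $\mu_\tau[g]=\sum_sg_s\mu_\tau(s)$. The dependence gives a nonzero polynomial $G$ of degree at most $\rho$ with
$$\mu_\tau[T^sG]=0\qquad\text{for all }\tau\text{ and }0\le s<L.$$
It is nonconstant, since $\mu_{00}[1]=1$.

For $\deg g<L$, the value $\mu_\tau[g]$ thus depends only on $g$ modulo $G$. So $\mu_\tau$ induces a linear functional on $\mathcal A=\overline{\mathbb F}[T]/(G)$. Each element of $\mathcal A$ has a representative $g$ of degree less than $\rho$, and then $g^p$ and $Tg$ have degree less than $L$. Consequently (5) gives, for all $g\in\mathcal A$,

$$\mu_\tau[g^p]=\mu_\tau[g]^p,\qquad\mu_{i0}[Tg]=\sum_{j=1}^N\omega^{j-1}\mu_{ij}[g].\tag{7}$$

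The first identity shows that $\mu_\tau$ vanishes on nilpotents and maps idempotents into $\mathbb F_p$. By the Chinese remainder theorem, $1=\sum_\theta e_\theta$, where $\theta$ ranges over the distinct roots of $G$, each $e_\theta$ is idempotent, and $(T-\theta)e_\theta$ is nilpotent.

Choose $\theta$ with $\mu_{00}[e_\theta]\neq0$, and put $\zeta_\tau=\mu_\tau[e_\theta]/\mu_{00}[e_\theta]\in\mathbb F_p$. The second identity in (7) becomes
$$\theta\,\zeta_{i0}=\sum_{j=1}^N\omega^{j-1}\zeta_{ij}.$$
For $i=0$, this says $\theta=\sum_j\omega^{j-1}\zeta_{0j}$. Substituting and comparing coordinates gives $\zeta_{ij}=\zeta_{i0}\zeta_{0j}$ for $j\ge1$. By (6), $\zeta_{0i}=\zeta_{ii}=\zeta_{0i}^2$. So $\xi_i=\zeta_{0i}$ is a 0/1 assignment, and by (6) it satisfies every clause modulo $p$. As $p>3$, it satisfies $\Phi$. ◀

Shortest-path constraints are invariant under scaling, so we need a homogeneous system. Scaling by $p$ would destroy the information in Lemma 9. We prevent this by using several primes at once.

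▶ **Lemma 10.** *We can construct in polynomial time an integer $W=O(p_0^3)$ and a system $\Sigma$ consisting of equations of the form $z_a=z_{a'}+z_{a''}$ and the single inequality $\sum_{j=1}^m|z_j|<z_0$. It has $S=O(p_0^{d+4})$ equations and unknowns in total, and:*

*(a) if $\Phi$ is satisfiable, $\Sigma$ has an integer solution with $\|z\|_\infty\le W$;*

*(b) otherwise, every integer solution has $z_0>R$.*

**Proof.** By Bertrand's postulate, we can choose $d$ distinct primes in $[p_0,2^dp_0]$. Apply Lemma 9 to each, on disjoint sets of unknowns, and let $z_1,\dots,z_m$ be all the distinguished unknowns.

Introduce one common unknown $q$. Write each equation for the prime $p$ as $\sum_ja_jv_j\equiv b\pmod p$ with $0\le a_j,b<p$. Replace it by the integer equation $\sum_ja_jv_j=bq+pu$, where $u$ is a fresh unknown. Finally, add $z_0=(1+\sum_pp^2)\,q$.

Each side of each equation is a sum of $O(p_0^2)$ unknowns, with repetition. Introduce unknowns for the partial sums, and a zero unknown $z_o$ with $z_o=z_o+z_o$. This puts the system in the required form and size.

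For (a), take $q=1$ and represent field elements by $0,\dots,p-1$. The inequality holds by Lemma 9(a), and all values are $O(p_0^3)$.

For (b), suppose that an integer solution has $z_0\le R$. The inequality forces $z_0>0$, so $1\le q<p_0^d$. Some chosen prime $p$ therefore does not divide $q$. Reducing its system modulo $p$ and dividing by $q$ gives a solution with $|x|<z_0\le R$. This contradicts Lemma 9(b). ◀

### 4.2 Three commodities

Extend $\Sigma$ by a free unknown $z_\beta$, and by unknowns $z_{j^+},z_{j^-}$ for $0\le j\le m$, with equations
$$z_{j^+}=z_\beta+z_j,\qquad z_\beta=z_{j^-}+z_j.$$
Then add $z_a=z_a+z_o$ and $z_a=z_o+z_a$ for every unknown $z_a$.

We build a digraph $D_0$. The inequality of $\Sigma$ is represented by a *ladder*. It has *low* nodes $u_0,\dots,u_m$, *high* nodes $v_j^+,v_j^-$, and edges $u_{j-1}\to v_j^\pm\to u_j$ for $1\le j\le m$. It also contains the *rod*, a $u_0\rightsquigarrow u_m$ path with $2m$ edges whose new interior nodes are alternately high and low. Every low node has label $o$, and $v_j^\pm$ has label $j^\pm$. The first high node of the rod has label $0^-$, and its other high nodes have label $\beta$.

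Add terminals $s_1,s_2,s_3,t_1,t_2$, and set $t_3=u_m$. Add three *roots* $n_a^1,n_a^2,n_a^3$ for each unknown $z_a$, and one node for each equation. With commodity indices taken modulo 3, the edges and the sets $E^i$ are as follows.

- The edge $s_i\to n_a^i$ is in $E^i$, and the edge $s_{i+1}\to n_a^i$ is in $E^{i+1}$.
- The node of $z_a=z_{a'}+z_{a''}$ receives edges from $n_a^1$, $n_{a'}^2$ and $n_{a''}^3$. A ladder node with label $a$ receives an edge from $n_a^1$. Every edge leaving a root with superscript $i$ is in both $E^i$ and $E^{i+1}$.
- For $i=1,2$, each equation node and each ladder node has an edge to $t_i$, which is in $E^i$. Each equation node also has an edge to $u_0$, which is in $E^3$.
- Ladder edges entering high nodes are in $E^1$, and those entering low nodes are in $E^2$. Rod edges are also in $E^3$.

The graph is acyclic and has size $O(S)$. The prescribed paths of commodities 1 and 2 have at most four edges. Those of commodity 3 consist of three edges followed by the rod. So all of them can be listed in polynomial time.

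A *test path* is a path in $E^i$ from $s_i$ to an equation node or, if $i\in\{1,2\}$, to a ladder node. There are $O(S)$ test paths. Call a positive integer cost vector *good* if every test path is shortest and the rod is the unique shortest $u_0\rightsquigarrow u_m$ path. Every solution is good.

▶ **Lemma 11.** *(a) If $\Phi$ is satisfiable, this instance has a solution with costs in $[2W,4W]$ on ladder edges and in $[14W,28W]$ on all other edges. (b) Otherwise, every good vector has norm greater than $R/2$.*

**Proof.** (a) Take $z$ from Lemma 10(a), and extend it using $z_\beta=6W$. Then $\|z\|_\infty\le7W$, and labels of high nodes have values in $[5W,7W]$. Let $U=21W$. Set $y^i(s_i)=0$ and $y^1(t_1)=y^2(t_2)=y^3(u_0)=3U$, and use the following further potentials.

| Node | $y^1$ | $y^2$ | $y^3$ |
|---|---|---|---|
| $n_a^1$ | $U+z_a$ | $U$ | |
| $n_a^2$ | | $U$ | $U+z_a$ |
| $n_a^3$ | $U+z_a$ | | $U$ |
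| equation $z_a=z_{a'}+z_{a''}$ | $2U+z_a$ | $2U$ | $2U+z_{a'}$ |
| low | $2U$ | $2U$ | |
| high, with label $a$ | $2U-3W+z_a$ | $2U-3W$ | |

Give each edge of $E^i$ the cost $\Delta y^i$, using only $i\in\{1,2\}$ for ladder edges. The two definitions agree on each edge leaving a root; for the third root of an equation, this is the equation itself. A ladder edge entering a high node with label $a$ costs $z_a-3W$, and one entering a low node costs $3W$. All other costs are within $7W$ of $U$.

Let $i\in\{1,2\}$. Every $s_i\rightsquigarrow t_i$ path stays within $V^i$. An edge on it that is outside $E^i$ is either a ladder edge with $\Delta y^i<0$, or an edge from an equation node to $u_0$ with $\Delta y^i\le7W$. In both cases its cost exceeds $\Delta y^i$. So exactly the prescribed paths are shortest.

Every $s_3\rightsquigarrow t_3$ path first reaches $u_0$ within $E^3$, at cost $3U$, and then crosses the ladder. The rod costs $6Wm-z_0$. Any other crossing costs at least $6Wm-\sum_{j=1}^m|z_j|$, which is larger.

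(b) Let $c$ be good, let $y^i$ be the distance from $s_i$, and put $\delta_a^i=c(s_i,n_a^i)-c(s_{i+1},n_a^i)$. Since test paths are shortest, every out-neighbour $v$ of $n_a^i$ has $y_v^i-y_v^{i+1}=\delta_a^i$. Each equation node therefore gives
$$\delta_a^1+\delta_{a'}^2+\delta_{a''}^3=0.$$

Define the integers $z_a=\delta_a^1-\delta_o^1$. The equations indexed by $(a,a,o)$, $(a,o,a)$ and $(o,o,o)$ give $\delta_a^2-\delta_o^2=\delta_a^3-\delta_o^3=-z_a$. Hence $z$ satisfies every equation of the extended system.

Consider a ladder path $u\to v\to u'$ whose middle node is high with label $a$. Both its edges end test paths, so its cost is
$$(y_v^1-y_u^1)+(y_{u'}^2-y_v^2)=z_a+y_{u'}^1-y_u^1.$$
Apart from the common term $y^1_{u_m}-y^1_{u_0}$, the rod costs $mz_\beta-z_0$, and the cheapest other crossing costs $mz_\beta-\sum_{j=1}^m|z_j|$. Uniqueness of the rod gives $\sum_{j=1}^m|z_j|<z_0$. By Lemma 10(b), $R<z_0\le2\|c\|_\infty$. ◀

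**Proof of Theorem 7.** Subdivide each ladder edge into $2W$ edges, and each other edge into $14W$ edges. The resulting digraph is acyclic, with $|E|\le2|V|$ and $|V|=O(SW)=O(p_0^{d+7})$.

If $\Phi$ is satisfiable, the costs in Lemma 11(a) can be split into ones and twos. Otherwise, summing a solution of norm $B$ along the subdivided edges gives a good vector of norm at most $14WB$. So $O^*>R/(28W)=\Omega(p_0^{d-4})$. Choose $d$ with $(d-4)/(d+7)>1-\epsilon$. ◀

### 4.3 One path per commodity

Single-path commodities cannot prescribe a tie. We use many copies of $D_0$, and force the total violation of the ties to be smaller than the number of copies. By integrality, some copy then has no violation.

Let $\ell$ be the number of test paths, so $m\le\ell=O(S)$. Split the $j$-th test path as $A_{2j-1}A_{2j}$, where $A_{2j}$ is its last edge.

Under the solution of Lemma 11(a), each $A_l$ is a unique shortest path. To see this, note that a path tying with $A_l$ must lie in every $E^i$ that contains $A_l$. The prefix $A_{2j-1}$ is the only path between its ends in its set $E^i$. An edge from a root to a ladder node lies in $E^1\cap E^2$, which contains no two-edge path. Every other $A_{2j}$ is the only path between its ends in $D_0$.

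Set $C=57W$, $M=2R\ell$ and $T=2MC+1$. Let
$$\Gamma=\mathbb Z_T\times\mathbb Z_{2\ell T}\times\mathbb Z_{4\ell^2T},\qquad\mathbf v_l=(1,l,l^2)\quad(1\le l\le2\ell).$$
Take a copy of $D_0$ for each $g\in\Gamma$. For each $g$ and $l$, add a *return edge* of type $l$ from the end of $A_l$ in copy $g$ to the start of $A_l$ in copy $g+\mathbf v_l$. Add a separate *reference path* with $2M$ edges.

To *compare* a pair of nodes $(u,v)$, create a commodity with a new source and a new sink. Add edges from the source to $u$ and to the start of the reference path. Add edges to the sink from $v$ and from the end of the reference path. For each $g\in\Gamma$, we create the following commodities.

1. Prescribe the rod of copy $g$.
2. For each $l$, start in copy $g$ and repeat "$A_l$, then a return edge of type $l$" $2M$ times. Call the resulting path a *line*. Compare its ends, and prescribe the route through the line.
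3. For each $j$, compare the start of $A_{2j-1}$ in copy $g$ with the same node in copy $g+M(\mathbf v_{2j-1}+\mathbf v_{2j})$. Prescribe the route through the reference path.

**Proof of Theorem 8.** Suppose that $\Phi$ is satisfiable. Use the solution $c$ of Lemma 11(a) in every copy. Give return edges of type $l$ the cost $C-c(A_l)\ge W$, and give reference edges the cost $C$. In each comparison, give the two terminal edges on the prescribed route cost 1, and the other two cost 2. The norm is $C$.

Consider a path of cost at most $2MC$ between nodes of the copies, whose return edges have types $l_1,\dots,l_n$. Since $n<T$, no coordinate of $\sum_\nu\mathbf v_{l_\nu}$ wraps around in $\Gamma$. If both ends are in the same copy, this forces $n=0$. The rod costs at most $8Wm\le2MC$, so the commodities of kind 1 are satisfied.

If the ends are in copies $g$ and $g+M(\mathbf v_l+\mathbf v_{l'})$, where $l'\in\{l,l+1\}$, then
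$$n=2M\qquad\text{and}\qquad\sum_\nu(l_\nu-l)(l_\nu-l')=0.$$
Every summand is nonnegative, so only the types $l$ and $l'$ occur.

For kind 2, we have $l'=l$. The path must travel $2M$ times from the start of $A_l$ to its end within a copy. Since $A_l$ is a unique shortest path, the only possibility of cost at most $2MC$ is the line, which costs exactly $2MC$.

For kind 3, let $y$ be the distance in $D_0$ from the start of $A_{2j-1}$, repeated in every copy. It is finite along the path. Edges within copies cost at least $\Delta y$, and return edges of types $2j-1$ and $2j$ cost $C+\Delta y$. So the path costs at least $2MC$.

The reference path also costs $2MC$. In both kinds, the terminal edges therefore make the prescribed route the unique shortest one. Thus $O^*\le C$.

Now suppose that $\Phi$ is unsatisfiable, and that $c$ is a solution of norm at most $R/2$. Let $c_{\rm ref}$ be the cost of the reference path. Averaging over $g\in\Gamma$, let $a_l$ be the mean cost of $A_l$, and let $b_l$ be the mean cost of a return edge of type $l$. Let $d_j$ be the mean distance, within a copy, between the ends of the $j$-th test path.

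Two terminal edges cost at most $R$ in total. Averaging the comparisons of kind 2 gives
$$2M(a_l+b_l)<c_{\rm ref}+R.$$
For kind 3, one competing walk repeats the following $M$ times: take a shortest path within the copy between the ends of the $j$-th test path, and then take return edges of types $2j$ and $2j-1$. Averaging gives
$$c_{\rm ref}<M(d_j+b_{2j-1}+b_{2j})+R.$$
Combining these inequalities and summing over $j$, we obtain
$$\sum_{j=1}^{\ell}(a_{2j-1}+a_{2j}-d_j)<2R\ell/M=1.$$

The left side is the mean, over the copies, of a nonnegative integer: the total amount by which the test paths exceed the corresponding distances. So in some copy every test path is shortest. Its rod is a unique shortest path by kind 1. The costs in this copy are good, contradicting Lemma 11(b).

The gap is therefore $R/(2C)=\Omega(p_0^{d-4})$. Since $T=O(RSW)=O(p_0^{2d+6})$, the graph has $O(T^3S^4)=O(p_0^{10d+34})$ nodes. Choose $d$ with $(d-4)/(10d+34)>\frac1{10}-\epsilon$. ◀

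## 5 Extensions and limits

We show that both the number of commodities and the exponent in Theorem 7 are best possible, assuming P ≠ NP and NP ≠ coNP respectively.

**Two commodities.**

▶ **Theorem 12.** *For two commodities with arbitrary path sets and arbitrary overlap, we can compute a solution of norm at most $2O^*+2$ in polynomial time.*

**Proof.** Take $c\in\mathcal L(B^*)$ with potentials $y^1,y^2$, and put $\delta=y^1-y^2$. By (1), $\Delta\delta(e)\ge b_e^2$ on $E^1$, and $\Delta\delta(e)\le-b_e^1$ on $E^2$. The potential $\lfloor2\delta\rfloor$ satisfies the same inequalities.

Set $\tilde y^1=\lfloor2y^1\rfloor$ and $\tilde y^2=\tilde y^1-\lfloor2\delta\rfloor$. Then $|\Delta\tilde y^i(e)-2\Delta y^i(e)|<2$ for every edge. Hence $\Delta\tilde y^i\le2B^*+1$ everywhere, and $\Delta\tilde y^i\ge1$ on $E^i$.

Define $\tilde c=\Delta\tilde y^i$ on $E^i$, and $\tilde c=2B^*+2$ elsewhere. The inequalities for $\lfloor2\delta\rfloor$ show that the definitions agree on $E^1\cap E^2$, and that (1) holds on $E^1\cup E^2$. On the other edges, (1) follows from the upper bound on $\Delta\tilde y^i$. So $\tilde c$ is an integer point of $\mathcal L(2B^*+2)$. ◀

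**A limit on NP-hardness.** Ahmadian et al. [1] suggest viewing integral inverse optimization through the geometry of numbers. Lemma 2 lets us apply the flatness theorem of Reis and Rothvoss [17], in the following form. There is an absolute constant $C_0$ such that, if a convex body in $\mathbb R^n$ misses a translate of a full-rank lattice $\Lambda$, then some nonzero vector of the dual lattice $\Lambda^*$ varies by at most $C_0n\log_2^{C_0}(2n)$ on the body. For $r\ge1$, let $\gamma(r)$ be the least integer exceeding this bound at $n=r$, and let $\gamma(0)=1$.

▶ **Theorem 13.** *Given an instance of overlap rank $r$ and a positive integer $B$, the promise problem of distinguishing $O^*\le B$ from $O^*>\gamma(r)B+1$ is in coNP. Consequently, unless NP = coNP, a multiplicative gap of $|E|^{1+\epsilon}$ is not NP-hard under many-one reductions for any fixed $\epsilon>0$. The same holds for a gap of $|V|^{1+\epsilon}$ when $k$ is fixed.*

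**Proof.** Write $K=K_B$ and $\gamma=\gamma(r)$. The certificate follows the dimension reduction of Lenstra [12], with one hyperplane at each step. It is a list $(w_j,\beta_j)\in\mathbb Z^r\times\mathbb Z$, for $j=1,\dots,t$ with $t\le r$. Let $A_j$ be the affine space defined by $w_i^Tx=\beta_i$ for $i\le j$. We require that
$$|w_j^Tx-\beta_j|<1\ \text{ on }K\cap A_{j-1}\ \text{ for each }j,\qquad K\cap A_t=\emptyset.$$
Linear programming verifies these conditions. They exclude integer points from $K$, and so prove $O^*>B$ by Lemma 2.

Suppose that $O^*>\gamma B+1$. By Lemma 2, $K$ misses $\frac1\gamma\mathbb Z^r$. It is a bounded linear image of a rational polyhedron of polynomial size, so it is defined by integer inequalities each of polynomial bit length [19]. A point of $\frac1\gamma\mathbb Z^r$ violates one of these by at least $1/\gamma$. Hence the closed Euclidean $\eta$-neighbourhood $K'$ of $K$ also misses $\frac1\gamma\mathbb Z^r$, for some $\eta>0$ with $\log(1/\eta)$ polynomially bounded.

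We build the list so that each $A_j$ has dimension $r-j$ and contains an integer point. Suppose that $A_{j-1}$ meets $K$. Its dimension is then positive. Let $L$ be the parallel linear space, and let $\Lambda=L\cap\mathbb Z^r$. Apply the flatness theorem to $K'\cap A_{j-1}$ and a translate of $\frac1\gamma\Lambda$ through an integer point of $A_{j-1}$. We obtain a primitive vector $\bar w\in\Lambda^*\subseteq L$ that varies by less than 1 on this body. The body contains a ball of radius $\eta$ in $A_{j-1}$, so $\|\bar w\|_2\le1/\eta$.

The lattice $\Lambda^*$ is the orthogonal projection of $\mathbb Z^r$ onto $L$. Choose $w_j\in\mathbb Z^r$ that projects to $\bar w$. After subtracting integer multiples of $w_1,\dots,w_{j-1}$, which span $L^\perp$, we have
$$\|w_j\|_2\le1/\eta+\sum_{i<j}\|w_i\|_2.$$
By induction, $\|w_j\|_2\le2^{j-1}/\eta$.

Set $\beta_j=\lceil\min\{w_j^Tx:x\in K\cap A_{j-1}\}\rceil$. The required strict inequality holds. Since $\bar w$ is primitive, $w_j^Tx$ takes every integer value on $A_{j-1}\cap\mathbb Z^r$, so $A_j$ contains an integer point. The process ends within $r$ steps and produces a certificate of polynomial size.

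The consequences follow from $r\le\min\{|E|,(k-1)|V|\}$. ◀

Theorem 13 limits hardness proofs but does not supply an algorithm, and a polynomial approximation ratio for unrestricted instances remains open. For one path per commodity, the best achievable exponent lies between $1/10$ and $2/3$ unless P = NP, and we do not determine it.
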